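# Majority Power and Veto Power of Dodgson's Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a group of voters must be for Dodgson's rule to elect one of its $k$ most preferred candidates, or to reject each of its $l$ least preferred candidates. We prove that the smallest quota that works for all numbers of candidates and voters is exactly $1/\sqrt2\approx0.707$. The bounds of Kondratev and Nesterov placed this quota between $5/8$ and $1$. When the total numbers of candidates and voters are unrestricted, the minimal quota is $1/\sqrt2-\Theta(1/\log k)$ for majority power and $1/\sqrt2-\Theta(1/\log l)$ for veto power. We also find the exact quota for $k\le3$ and show that the earlier lower bound is not tight for $k=4$. Exact values for individual $k\ge4$ remain open.

## 1. Introduction

The rule named after Charles Dodgson (1876) rests on a majoritarian idea. If nobody beats all rivals in pairwise comparisons, it elects the candidate who can be made to do so by the fewest swaps of adjacent candidates in the ballots. Yet the rule can overrule a majority. This paper determines how large that majority can be.

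Table 1 gives an illustration. The 94 voters in the first two columns form a **mutual majority**: each of them prefers $b_1,b_2,b_3,b_4$ to all other candidates.

**Table 1.** A mutual majority is overruled

| 33 voters | 61 voters | 28 voters | 45 voters |
|:-:|:-:|:-:|:-:|
| $b_1$ | $b_4$ | $a$ | $a$ |
| $b_2$ | $b_3$ | $b_1$ | $b_2$ |
| $b_3$ | $b_1$ | $b_3$ | $f$ |
| $b_4$ | $b_2$ | $b_2$ | $b_4$ |
| $a$ | $a$ | $f$ | $g$ |
| $f$ | $f$ | $b_4$ | $b_1$ |
| $g$ | $g$ | $g$ | $b_3$ |

*Notes:* Candidate $a$ needs 44 swaps and every other candidate needs at least 45, so $a$ wins. See the proof of Theorem 3.

Kondratev and Nesterov (2020) measure the **majority power** of a rule by the least quota $q$ with the following property: whenever a share above $q$ of the voters ranks the same $k$ candidates on top, the winners are among these candidates. **Veto power** is the dual notion for $l$ candidates ranked at the bottom.

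They give tight quotas for all the rules they study except Dodgson's. For this rule, their Theorem 8 places the quota between

$$
\frac12+\frac{\lfloor (k-1)^2/4\rfloor}{2k^2}\qquad\text{and}\qquad\frac{k}{k+1}.\tag{1}
$$

The lower bound is the quota of the Condorcet least-reversal rule and tends to $5/8$. The upper bound is the quota of the plurality rule and tends to $1$. They ask for the tight bound, and whether the cyclic profile behind the lower bound is the worst case. We know of no later improvement of (1).

Other work on the rule documents its paradoxes (Fishburn, 1977; Brandt, 2009) and its computational difficulty (Bartholdi et al., 1989; Hemaspaandra et al., 1997; Caragiannis et al., 2012).

Our main result is that the least quota valid for all $k$ is $1/\sqrt2$ (Theorems 1 and 2). Thus neither bound in (1) has the right limit, and a mutual majority of 71% is never overruled. The cyclic profile is a worst case for $k\le3$, but not for $k=4$ with at least seven candidates (Theorem 3). We also find the order of convergence to $1/\sqrt2$, for both majority power and veto power (Theorems 6 and 8).

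Several of our tools have earlier sources. Padding ballots with extra candidates to make swaps expensive is standard in the hardness proofs cited above. Caragiannis et al. (2012) treat the Dodgson score as a covering problem, and the 2009 version of their paper applies randomized rounding to it. The proof of Theorem 4 uses that idea. Our Lemma 3 is in the spirit of the usual integrality-gap examples for set cover. Theorem 5 extends the cyclic profile of Kondratev and Nesterov.

Section 2 sets up the model, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2. Model

### 2.1. Voting Problem

There are $n$ voters and $m$ candidates, and each voter casts a linear order, called a ballot. Let $h(a,b)$ be the number of ballots with $a$ above $b$, and put $H=\lfloor n/2\rfloor+1$. Candidate $a$ is a **Condorcet winner** if $h(a,b)\ge H$ for all $b\ne a$. We write $z^+=\max\{z,0\}$.

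Fix a set $B$ of $k$ candidates, where $1\le k<m$. The other $l=m-k$ candidates are **outsiders**. A **supporter** is a voter who ranks all of $B$ above all outsiders. The number of supporters is $M$.

We use the following criteria of Kondratev and Nesterov (2020).

**$(q,k,m)$-majority criterion.** For every $n$, every profile and every $B$ of size $k$, if $M>qn$ then all winners belong to $B$.

The **$(q,k)$-majority criterion** requires this for all $m$. The **$q$-mutual majority criterion** requires it for all $k$ and $m$. The **$(q,l)$-veto criterion** requires it whenever $m-k=l$.

### 2.2. Voting Rule

A **swap** exchanges two adjacent candidates in one ballot. The **Dodgson score** $D(a)$ is the least number of swaps that make $a$ a Condorcet winner. **Dodgson's rule** selects all candidates of minimal score.

Call a profile, together with $B$, an **upset** if some outsider is selected. Let $Q(k,m)$ be the supremum of $M/n$ over all upsets, and put

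$$
Q(k)=\sup_{m>k}Q(k,m),\qquad V(l)=\sup_{k\ge1}Q(k,k+l).
$$

The rule satisfies the $(q,k,m)$-majority criterion exactly when $q\ge Q(k,m)$. Likewise, $Q(k)$ and $V(l)$ are the minimal quotas for the $(q,k)$-majority and $(q,l)$-veto criteria. An outsider ranked first by a majority wins, so $Q(k,m)\ge1/2$.

## 3. Results

### 3.1. Majority Power

We begin with a sufficient condition. It improves the upper bound in (1) for every $k\ge2$.

**Theorem 1.** For all $m>k\ge1$,

$$
Q(k,m)\le\sqrt{\frac12-\frac1{5k}}.
$$

The limit of this bound cannot be lowered.

**Theorem 2.** If $n\ge20$ is even, $k\ge30^n$ and $m\ge5k$, then there is an upset with $n$ voters and $M=\lfloor n/\sqrt2\rfloor-2$ supporters in which no member of $B$ wins. Consequently, Dodgson's rule satisfies the $q$-mutual majority criterion if and only if $q\ge1/\sqrt2$.

The next theorem shows where the lower bound in (1) first fails to be tight.

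**Theorem 3.** For every admissible $m$, we have $Q(1,m)=Q(2,m)=1/2$ and $Q(3,m)=5/9$. For $m\ge7$, we have $Q(4,m)\ge94/167>9/16$.

Table 2 compares these bounds with the quotas of other rules. For every $k>4$, Dodgson's rule has a smaller quota than the convex median rule and the plurality with runoff rule. It therefore comes next to the Condorcet least-reversal rule in the majority power order of Kondratev and Nesterov.

**Table 2.** Minimal quota for the $(q,k)$-majority criterion

| Voting rule | $k=2$ | $k=3$ | $k=4$ | $k=5$ | $k=25$ | $\sup_k$ |
|---|:-:|:-:|:-:|:-:|:-:|:-:|
| Condorcet least-reversal | .5000 | .5556 | .5625 | .5800 | .6152 | .6250 |
| **Dodgson, lower bound** | .5000 | .5556 | .5629 | .5800 | .6364 | **.7071** |
| **Dodgson, upper bound** | .5000 | .5556 | .6708 | .6782 | .7014 | **.7071** |
| Convex median | .6250 | .6667 | .6875 | .7000 | .7400 | .7500 |
| Plurality with runoff | .5000 | .6000 | .6667 | .7143 | .9259 | 1 |
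| Plurality | .6667 | .7500 | .8000 | .8333 | .9615 | 1 |

*Notes:* The Dodgson rows follow from Theorems 1, 2, 3 and 5. The other rows use the formulas of Kondratev and Nesterov (2020). The first and last rows are also the earlier bounds (1).

### 3.2. Size of the Electorate

The profiles in Theorem 2 have exponentially more candidates than voters. This is unavoidable.

**Theorem 4.** There are absolute constants $\varepsilon,C>0$ such that every upset with $k\ge2$ and $n\ge C\ln k$ has $M/n\le1/\sqrt2-\varepsilon$.

Large electorates nevertheless do not bring the quota down to $5/8$.

**Theorem 5.** Let $s,J$ be positive integers with $sJ<k$ and $\gcd(s,k)=1$, and let $m\ge s(k-1)+2$. Then

$$
Q(k,m)\ge\frac{k^2+ksJ-sJ(J+1)}{2k^2+s(s-1)J(J+1)}.\tag{2}
$$

This remains true if only profiles with at least any prescribed number of voters are counted.

With $s=1$ and the best $J$, (2) is the lower bound in (1). With $(k,s,J)=(25,3,5)$ it gives $7/11>5/8$. With $k=s^2+1$ and $J=\lfloor(\sqrt3-1)s\rfloor$, it tends to $(1+\sqrt3)/4\approx0.683$ as $s\to\infty$.

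Theorem 4 also lets us determine how fast the quota approaches its limit.

**Theorem 6.** There are absolute constants $c_1,c_2>0$ such that, for all $k\ge2$,

$$
\frac1{\sqrt2}-\frac{c_2}{\ln k}\le Q(k)\le\frac1{\sqrt2}-\frac{c_1}{\ln k}.
$$

The same bounds hold for $Q(k,m)$ whenever $m\ge5k$.

### 3.3. Veto Power

A smaller majority suffices when outsiders are few compared with $k$.

**Theorem 7.** For all $k,l\ge1$,

$$
Q(k,k+l)\le\frac23+\frac{l-1}{k}.
$$

For each $l\ge1$, we have $\liminf_{k\to\infty}Q(k,k+l)\ge9/14$.

In particular, $9/14\le V(1)\le2/3$. A candidate ranked last by more than two thirds of the voters never wins, while one ranked last by 64% may win. Moreover, for every $l$, $V(l)$ exceeds the veto quota $5/8$ of the Condorcet least-reversal rule.

**Theorem 8.** Dodgson's rule satisfies the $(q,l)$-veto criterion for all $l$ if and only if $q\ge1/\sqrt2$. There are absolute constants $c_3,c_4>0$ such that, for all $l\ge2$,

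$$
\frac1{\sqrt2}-\frac{c_4}{\ln l}\le V(l)\le\frac1{\sqrt2}-\frac{c_3}{\ln l}.
$$

## 4. Concluding Remarks

The same constant, $1/\sqrt2$, is the uniform quota for both the majority power and the veto power of Dodgson's rule.

**Dodgson and other Condorcet extensions.** The Condorcet least-reversal rule counts only missing pairwise votes. Dodgson's rule also charges for the candidates passed along the way, which raises the uniform quota from $5/8$ to $1/\sqrt2$. By contrast, the rules of Simpson, Young and Black have no uniform quota below $1$ (Kondratev and Nesterov, 2020).

**Limitations and open questions.** We have not found $Q(k,m)$ for individual $k\ge4$, or $V(l)$ for individual $l$. The profiles that approach $1/\sqrt2$ are enormous, and their constants are not optimized. If the number of voters tends to infinity before the number of candidates does, Theorems 4 and 5 show that the uniform quota is at least $(1+\sqrt3)/4$ and strictly below $1/\sqrt2$. Its value is open.

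## Appendix

We use four elementary facts.

**(F1)** A swap changes one pairwise comparison in one ballot. Hence $D(b)\ge\sum_{c\ne b}(H-h(b,c))^+$.

**(F2)** If $c$ is $d$ places above $b$ in a ballot, putting $b$ above $c$ takes at least $d$ swaps in that ballot. Indeed, $b$ and $c$ must be swapped, and each candidate between them must be swapped with one of the two.

For the other two facts, assume $M>n/2$ and put

$$
e=M+H-n.
$$

**(F3)** Every outsider has score at least $ke$, by (F1). Hence, in an upset, $D(b)\ge ke$ for all $b\in B$. If an outsider $a$ is in position $k+1$ for all supporters and first for all other voters, then $D(a)=ke$: raise $a$ to the top in $e$ supporters' ballots.

**(F4)** Each $b\in B$ beats all outsiders, and raising $b$ preserves this. So $b$ becomes a Condorcet winner once it is raised above the rest of $B$ in $H$ ballots.

### Proof of Theorem 1

We show that some member of $B$ can be raised to the top of $H$ ballots cheaply. For $0<\alpha\le1$ and $0\le x<1$, define

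$$
\psi(z)=\begin{cases}\big((x-z)/\alpha\big)^\alpha,&z\le x,\\ -\alpha(z-x)^\alpha,&z\ge x.\end{cases}
$$

Then

$$
I(\alpha,x):=\int_0^1\psi(z)\,dz=\frac{x^{1+\alpha}-\big(\alpha(1-x)\big)^{1+\alpha}}{\alpha^\alpha(1+\alpha)},\tag{3}
$$

which has the sign of $x-\alpha/(1+\alpha)$.

**Lemma 1.** Let $Z$ be an atomless random variable in $[0,1]$. Choose $t\in[0,1]$ with $\Pr(Z\le t)=\alpha$, and suppose that $\mathbb E[Z\mid Z\le t]\ge x$. Then $T:=t-x>0$, and the function

$$
\varphi(z)=T^{\alpha-1}\big((1-\alpha)T-\min\{z-x,T\}\big)
$$

satisfies $\psi\le\varphi$ and $\mathbb E\varphi(Z)\le0$.

*Proof.* As $Z$ has no atoms, $t>\mathbb E[Z\mid Z\le t]\ge x$. The hypothesis gives $\mathbb E\min\{Z-x,T\}\ge(1-\alpha)T$, so $\mathbb E\varphi(Z)\le0$.

For $z\le x$, the inequality $\psi\le\varphi$ is the weighted AM–GM inequality

$$
T^{1-\alpha}\big((x-z)/\alpha\big)^\alpha\le(1-\alpha)T+(x-z).
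$$

For $z=x+yT$ with $0\le y\le1$, it reads $y\le(1-\alpha)+\alpha y^\alpha$, which holds because $y\le1$ and $y\le y^\alpha$. For $z\ge x+T$, we have $\varphi(z)=-\alpha T^\alpha\ge\psi(z)$. ∎

**Lemma 2.** Consider $N\ge H$ linear orders on $B$. Let $r_i(b)$ be the number of candidates above $b$ in order $i$, and let $S(b)$ be the sum of the $H$ smallest of $r_1(b),\dots,r_N(b)$. Then

$$
\min_{b\in B}S(b)\le\frac{kH^2}{N+H}-\frac{H^2}{2N}.
$$

*Proof.* Draw $i$ uniformly from $\{1,\dots,N\}$ and, independently, $U$ uniformly from $[0,1]$. Put

$$
Z_b=\frac{r_i(b)+U}{k}.\tag{4}
$$

Each $Z_b$ is atomless. Every order fills each position once, so the average of the $k$ distributions is uniform on $[0,1]$.

Let $\alpha=H/N$ and $S=\min_bS(b)$. Conditional on any event of probability $\alpha$, the mean of $r_i(b)$ is at least $S(b)/H$, and the mean of $U$ is at least $\alpha/2$. So Lemma 1 applies to every $Z_b$ with

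$$
x=\frac{S/H+\alpha/2}{k}<1.
$$

Averaging $\mathbb E\psi(Z_b)\le0$ over $b$ gives $I(\alpha,x)\le0$. By (3), $x\le\alpha/(1+\alpha)$, which is the claim. ∎

The bound in the theorem exceeds $1/2$, so it suffices to consider an upset with $\mu:=M/n>1/2$. Apply Lemma 2 to the supporters' ballots. By (F3) and (F4),

$$
ke\le\frac{kH^2}{M+H}-\frac{H^2}{2M}.
$$

Multiplying by $(M+H)/k$ and substituting for $e$ gives

$$
M^2-\frac{n^2}2+(2H-n)\Big(M-\frac n2\Big)+\frac{H^2}{2k}\Big(1+\frac HM\Big)\le0.
$$

The last two terms are positive, so $M<n/\sqrt2$. Hence $H/M>1/\sqrt2$, and the last term exceeds $n^2/(5k)$. Since $2H-n\ge1$, we obtain

$$
\mu^2+\frac{\mu-1/2}{n}+\frac1{5k}<\frac12.\tag{5}
$$

The theorem follows. ∎

### Proof of Theorem 2

The upper bound raised a candidate all the way to the top of half the ballots. We add candidates, called blockers, that rule out cheaper ways of winning.

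Let $n$ be even and $n/2<M<n$. Let $N,w$ be positive integers, put $K=Nw$, and fix $\theta$ with

$$
0<\theta\le n(K-w)/4.\tag{6}
$$

For $v\in\mathbb R^n$, write $\operatorname{Lo}(v)$ and $\operatorname{Up}(v)$ for the sums of its $n/2$ smallest and $n/2$ largest coordinates. Call $r\in\mathbb Z_{\ge0}^n$ **robust** if both of the following hold:

(i) $\operatorname{Lo}(r)\ge\theta$.

(ii) For every $d\in\mathbb Z_{\ge0}^n$ with $\sum_i d_i<\theta$, the vector given by $p_i=\min\{K,(r_i-d_i)^+\}$ satisfies $\operatorname{Up}(p)\ge\theta+nw/2$.

A **base profile** consists of $n$ ballots on $K$ regular candidates and $l-1$ fillers, in which voters $1,\dots,M$ rank the regular candidates on top. We call both kinds base candidates. In this construction, $r_i(b)$ is the number of base candidates above $b$ in ballot $i$.

**Lemma 3.** Suppose that, in some base profile, $r(b)$ is robust for every regular candidate $b$. If $k\ge K+(N+1)^n$ and $ke<\theta$, then there is an upset with $n$ voters, $M$ supporters, $|B|=k$ and $l$ outsiders in which no member of $B$ wins.

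*Proof.* Let $X$ be the set of vectors $v\in\{0,w,\dots,K\}^n$ that have at least $n/2$ coordinates equal to $K$ and satisfy $\operatorname{Lo}(v)\ge\theta$. It contains $(K,\dots,K)$ and has at most $(N+1)^n$ elements. Every $v\in X$ is robust, because (6) gives

$$
\operatorname{Up}(p)\ge nK/2-\theta\ge\theta+nw/2.
$$

Add $k-K$ blockers and label them by elements of $X$, using each label at least once. Insert a blocker with label $v$ into ballot $i$ so that exactly $v_i$ base candidates are above it. Blockers in the same gap are ordered arbitrarily.

Let $B$ consist of the regular candidates and the blockers. Voters $1,\dots,M$ rank $B$ on top. Finally, insert an outsider $a$ in position $k+1$ of their ballots and at the top of all other ballots. By (F3), $D(a)=ke<\theta$.

Fix $b\in B$. The vector $r=r(b)$ is robust, whether $b$ is regular or a blocker. Consider any sequence of fewer than $\theta$ swaps, with $d_i$ of them in ballot $i$, and define $p$ as in (ii).

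If $p_i=0$, then $d_i\ge r_i$. By (i), this happens in fewer than $n/2$ ballots. So $p$ is positive on a set $G$ of $n/2$ indices that carry its largest coordinates.

For $i\in G$, let $v_i$ be the largest multiple of $w$ strictly below $p_i$. For $i\notin G$, let $v_i=K$. Then

$$
\operatorname{Lo}(v)=\sum_{i\in G}v_i\ge\operatorname{Up}(p)-nw/2\ge\theta,
$$

so some blocker $c$ has label $v$. For $i\in G$ we have $v_i<r_i-d_i$, so $c$ starts more than $d_i$ places above $b$. By (F2), $c$ stays above $b$ in these $n/2$ ballots, and $b$ is not a Condorcet winner. Thus $D(b)\ge\theta>D(a)$. ∎

*Parameters.* Take $n,k,m,M$ as in the theorem. Then

$$
n/2<M,\qquad n-M>0.29n,\qquad e+1=M-n/2+2\le0.2072n.
$$

Let $N=20$, let $K$ be the largest multiple of $20M$ not exceeding $k-21^n$, and put $w=K/20$. Since $(10/7)^n\ge40n$ for $n\ge20$,

$$
\Delta:=k-K+M\le21^n+21M\le2\cdot21^n\le\frac{k}{20n}.
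$$

In particular, $k\le1.01K$. Put $\theta=ke+1$. Then $\theta\le k(e+1)\le0.21nK$, so (6) holds.

Put $P=\lceil nM/(2M+n)\rceil$. We have

$$
(M+n/2)(e+1)=M^2+2M+n-\frac{n^2}4\le(M+2)^2-\frac{n^2}4\le\frac{n^2}4,
$$

and therefore

$$
\frac n2-P=\Big\lfloor\frac{n^2/4}{M+n/2}\Big\rfloor\ge e+1.\tag{7}
$$

*Base profile.* Split the regular candidates into groups $0,1,\dots,K/M-1$ of size $M$, and arrange each group in a circle. For voter $i\le M$, the head of a group consists of the $P$ consecutive members starting from the $i$-th. The other $M-P$ members form its tail.

Voter $i\le M$ ranks the heads in increasing order of groups, then the tails in decreasing order of groups, then the fillers. The remaining voters rank all fillers first. There are $m-k-1\ge4K$ fillers. All unspecified orders are arbitrary.

*Condition (i).* A member $b$ of group $j$ lies in the head for exactly $P$ voters, and for them $r_i(b)\ge jP$. For all other voters,

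$$
r_i(b)\ge K-(j+1)(M-P)\ge jP.
$$

Hence

$$
\begin{aligned}
\operatorname{Lo}(r(b))&\ge jP^2+\Big(\frac n2-P\Big)\big(K-(j+1)(M-P)\big)\\
&=\Big(\frac n2-P\Big)(K-M+P)+j\Big(P\Big(M+\frac n2\Big)-\frac{nM}2\Big).
\end{aligned}
$$

The coefficient of $j$ is nonnegative by the choice of $P$. By (7) and the bound on $\Delta$,

$$
\operatorname{Lo}(r(b))\ge(e+1)(k-\Delta)\ge ke+k-\frac k{20}\ge\theta.
$$

*Condition (ii).* For $i>M$ we have $r_i(b)\ge4K$, which implies $p_i\ge K-d_i/4$. There are between $0.29n$ and $n/2$ such voters. Hence

$$
\operatorname{Up}(p)\ge0.29nK-\theta/4\ge0.2375nK>0.235nK\ge\theta+nw/2.
$$

Lemma 3 now gives the required upset. It has $M/n>1/\sqrt2-3/n$, so no quota below $1/\sqrt2$ works for all $k$ and $m$. By Theorem 1, the quota $1/\sqrt2$ does. ∎

### Proof of Theorem 3

The lower bound $1/2$ was noted in Section 2.2. The lower bound $5/9$ is part of (1), and is also the case $k=3$, $s=J=1$ of Theorem 5. For the upper bounds, consider an upset with $k\le3$ and $M>n/2$.

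Suppose that some $b\in B$ has $h(b,c)\ge n/2$ for all other $c\in B$. If $n$ is odd, then $D(b)=0<ke$. If $n$ is even, then $e\ge2$. Each rival tied with $b$ is above $b$ in some supporter's ballot, at distance at most $k-1$, so $D(b)\le(k-1)^2<ke$. Both cases contradict (F3).

Hence $k=3$ and $B$ is a cycle of strict defeats. Let $b^-$ be the member of $B$ that beats $b$, and put $\delta_b=H-h(b,b^-)$. Each ballot agrees with one or two of the three defeats. If $y$ ballots agree with exactly one, then

$$
\sum_{b\in B}h(b^-,b)=2n-y,\qquad\text{so}\qquad\sum_{b\in B}\delta_b=3H-n-y.
$$

At least $M-h(b,b^-)\ge\delta_b$ supporters rank $b^-$ above $b$. Raising $b$ over $b^-$ in $\delta_b$ of their ballots makes $b$ a Condorcet winner.

Each such move costs one swap, or two if the third member of $B$ lies in between. In the latter case, the ballot agrees only with the defeat of $b$. The three candidates together therefore incur at most $y$ extra swaps. By (F3),

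$$
9e\le\sum_{b\in B}D(b)\le3H-n.
$$

This gives $9M\le8n-6H<5n$, as required.

For $k=4$, use Table 1, with any further candidates at the bottom of all ballots. Here $H=84$ and $e=11$, so $D(a)=44$. The other scores are bounded by (F1) and (F2):

- $h(b_1,b_4)=61$, and $b_4$ is two places above $b_1$ in every other ballot. So $D(b_1)\ge46$.
- $h(b_4,b_2)=61$, and $b_2$ is two places above $b_4$ in every other ballot. So $D(b_4)\ge46$.
- $h(b_2,b_1)=45$ and $h(b_2,b_3)=78$. So $D(b_2)\ge39+6=45$.
- $h(b_3,b_1)=h(b_3,b_4)=61$. So $D(b_3)\ge46$.

Every other outsider is below $a$ in all ballots and has score at least $84$. Thus $a$ is the unique winner. ∎

### Proof of Theorem 4

Suppose that an upset has $k\ge2$, $n\ge C\ln k$ and $M/n>1/\sqrt2-\varepsilon$. By Theorem 1, $M/n<1/\sqrt2$, and $k\ge100$ if $\varepsilon$ is small.

Put $\alpha=H/M$ and $x=e/H$. As $\varepsilon\to0$ and $C\to\infty$, the pair $(\alpha,x)$ tends uniformly to $(1/\sqrt2,\sqrt2-1)$, where the continuous function $I$ in (3) vanishes. We can therefore fix $\varepsilon$ and $C$ so that every such upset satisfies

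$$
0.70\le\alpha\le0.71,\qquad0.41\le x\le0.42,\qquad I(\alpha,x)>-4\cdot10^{-6},\tag{8}
$$

and also $k\exp(-2\cdot0.006^2M)<1$.

Use the notation of Lemma 2 for the $M$ supporters' ballots. By (F3) and (F4), each $c\in B$ has $S(c)\ge ke=Hkx$. So Lemma 1 applies to each variable $Z_c$ in (4). It also follows that $r_i(c)<kx$ for fewer than $H$ supporters.

*Step 1: $\mathbb E(Z_b-x)^+>0.03$ for every $b\in B$.*

In each supporter's ballot, raise $b$ until at most $\lceil kx\rceil$ candidates are above it. This costs at most $\sum_i(r_i(b)-kx)^+$. A candidate $c$ that is still above $b$ in ballot $i$ has $r_i(c)<kx$. So each $c$ is still above $b$ in fewer than $H$ of these ballots.

Next, select each supporter independently with probability $0.6$, and put $b$ first in the selected ballots. For each $c\in B\setminus\{b\}$, the expected number of supporters who still rank $c$ above $b$ is at most $0.4H\le0.284M$.

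By Hoeffding's (1963) inequality, a sum of $M$ independent variables in $[0,1]$ exceeds its mean by $\eta M$ or more with probability at most $\exp(-2\eta^2M)$. Take $\eta=0.006$ and a union bound over $k$ events. Some selection then has at most $0.606M$ supporters and leaves each $c$ above $b$ for at most $0.29M$ supporters.

Since $0.71M\ge H$, this makes $b$ a Condorcet winner. Hence

$$
0.7Mkx\le Hkx\le D(b)\le\sum_i(r_i(b)-kx)^++0.606M(kx+1).
$$

Dividing by $Mk$ gives

$$
\mathbb E(Z_b-x)^+\ge0.094x-0.606/k>0.03.
$$

*Step 2: Lemma 1 has slack for every $b\in B$.*

Let $T\le1$ and $\varphi$ be given by Lemma 1 for $Z_b$. Recall that $\varphi-\psi\ge0$ everywhere.

If $T\ge0.02$, then on the interval $[x,x+0.001]$ we have $\psi\le0$ and

$$
\varphi\ge0.29\cdot0.02-0.001>0.004.
$$

If $T<0.02$, then for $u=z-x\in[T,1]$,

$$
\varphi(z)-\psi(z)=\alpha(u^\alpha-T^\alpha)\ge\alpha^2(u-T).
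$$

In this case Step 1 gives $\mathbb E(\varphi-\psi)(Z_b)\ge0.49(0.03-0.02)>0.004$.

Since $\mathbb E\varphi(Z_b)\le0$, both cases yield

$$
\mathbb E\psi(Z_b)\le-0.004\Pr(x\le Z_b\le x+0.001).
$$

Averaging over $b$ gives $I(\alpha,x)\le-4\cdot10^{-6}$, contrary to (8). ∎

### Proof of Theorem 5

An outsider ranked first by a majority wins in an electorate of any size, so we may assume that the right side of (2) exceeds $1/2$. Fix a rational $\mu$ strictly between the two. Take $n$ such that $M=\mu n$ and $n-M$ are multiples of $k$. Identify $B$ with $\mathbb Z_k$ and fix an outsider $a$.

The supporters use the $k$ cyclic shifts of $(0,1,\dots,k-1)$ equally often, followed by $a$ and then the other outsiders.

The other voters rank $a$ first and order $B$ by the $k$ cyclic shifts of $(0,s,\dots,(k-1)s)$, again equally often. They place $s-1$ outsiders between consecutive members of $B$, and any unused outsiders last. The bound on $m$ provides enough outsiders.

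Fix $b\in B$ and $1\le j\le J$. Candidate $b-js$ is exactly $js$ places above $b$ in all but $j(sM+n-M)/k$ ballots. Suppose that $b$ becomes a Condorcet winner after $d_i$ swaps in each ballot $i$. By (F2),

$$
|\{i:d_i\ge js\}|>\frac n2-\frac{j(sM+n-M)}k.
$$

Since $\sum_id_i\ge s\sum_{j=1}^J|\{i:d_i\ge js\}|$, we get

$$
\frac{D(b)}n>\frac{sJ}2-\frac{s\big(1+(s-1)\mu\big)J(J+1)}{2k}.
$$

The right side exceeds $k(\mu-1/2)$ precisely because $\mu$ is below the bound in (2). By (F3), $D(a)/n\le k(\mu-1/2)+k/n$. So the profile is an upset for all sufficiently large admissible $n$. ∎

### Proof of Theorem 6

Consider an upset with $\mu=M/n\ge0.6$. If $n\ge C\ln k$, Theorem 4 gives $1/\sqrt2-\mu\ge\varepsilon$. Otherwise, (5) gives

$$
\frac1{\sqrt2}-\mu=\frac{1/2-\mu^2}{1/\sqrt2+\mu}>\frac1{15n}>\frac1{15C\ln k}.
$$

Upsets with $\mu<0.6$ have a gap of more than $0.1$. This proves the upper bound for every $m>k$.

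For the lower bound, let $m\ge5k$ and $k\ge30^{20}$. Apply Theorem 2 with the largest even $n\le\log_{30}k$. Then $n\ge0.9\log_{30}k$ and $Q(k,m)>1/\sqrt2-3/n$. The finitely many smaller values of $k$ are covered by enlarging $c_2$. ∎

### Proof of Theorem 7

*Upper bound.* Consider an upset with $M>n/2$ and a winning outsider $a$. Let $\nu$ be the number of non-supporters who rank some member of $B$ above $a$. Then $\sum_{b\in B}h(a,b)\le k(n-M)-\nu$, so (F1) gives $D(a)\ge ke+\nu$.

Apply Lemma 2 to all $n$ ballots restricted to $B$. Some $b\in B$ can be raised above the rest of $B$ in $H$ ballots using at most $kH^2/(n+H)$ swaps with members of $B$. On the way, $b$ passes $a$ at most $\nu$ times and other outsiders at most $(l-1)H$ times. By (F4) and $D(a)\le D(b)$,

$$
ke\le\frac{kH^2}{n+H}+(l-1)H.
$$

Therefore

$$
M\le\frac{n^2}{n+H}+\frac{(l-1)H}k<\frac{2n}3+\frac{(l-1)n}k.
$$

*Lower bound.* Fix a positive multiple $t$ of $14$. For large $k$, we use Lemma 3 with

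$$
n=12t,\quad M=\frac{9n}{14}-3,\quad N=7t,\quad w=\Big\lfloor\frac{k-(N+1)^n}{N}\Big\rfloor,\quad\theta=(t-1)nw.
$$

These parameters satisfy (6), $n/2<M<n$ and $k\ge K+(N+1)^n$.

Split the $K=7tw$ regular candidates into $4t$ inner blocks and $3t$ outer blocks, each of size $w$. Voter $i$ rotates each of the two lists of blocks by $i$ steps. The voter ranks the first $t$ outer blocks on top, then all inner blocks, then the remaining outer blocks, and the fillers last.

Let $\beta_i(b)$ be the number of blocks above the block of $b$ in ballot $i$, so that $r_i(b)\ge w\beta_i(b)$.

- For an inner candidate, $\beta_i$ is equidistributed on $\{t,\dots,5t-1\}$. Its lower half has mean $2t-1/2$, and its upper half has mean $4t-1/2$.
- For an outer candidate, $\beta_i$ is equidistributed on $\{0,\dots,t-1\}\cup\{5t,\dots,7t-1\}$. Its lower half has mean $25t/12-1/2$, and its upper half has mean at least $5t$.

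In both cases,

$$
\operatorname{Lo}(r(b))\ge(t-\tfrac14)nw\ge\theta,\qquad\operatorname{Up}(r(b))\ge(2t-\tfrac14)nw\ge2\theta+nw/2.
$$

As $r_i(b)\le K$, the vector $p$ in (ii) satisfies $\operatorname{Up}(p)\ge\operatorname{Up}(r(b))-\theta$. Hence $r(b)$ is robust.

Finally, as $k\to\infty$,

$$
\frac\theta k\to\frac{12(t-1)}7>\frac{12t}7-2=e.
$$

Lemma 3 gives $Q(k,k+l)\ge9/14-3/n$ for all sufficiently large $k$. Letting $t\to\infty$ completes the proof. ∎

### Proof of Theorem 8

Requiring the $(q,l)$-veto criterion for all $l$ is the same as requiring the $q$-mutual majority criterion. So the first statement follows from Theorem 2.

Let $l\ge2$. If $k\ge50l$, Theorem 7 gives $Q(k,k+l)<0.69$. If $2\le k<50l$, Theorem 6 gives

$$
Q(k,k+l)\le\frac1{\sqrt2}-\frac{c_1}{\ln(50l)}.
$$

For $k=1$, the quota is $1/2$. Together these prove the upper bound on $V(l)$.

For $l\ge8$, take $k=\lfloor l/4\rfloor$. Then $k\ge2$ and $k+l\ge5k$, so Theorem 6 gives $V(l)\ge1/\sqrt2-c_2/\ln\lfloor l/4\rfloor$. A sufficiently large $c_4$ covers this bound and the cases $l<8$. ∎

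## References

Bartholdi, J., Tovey, C. A., and Trick, M. A. (1989). Voting schemes for which it can be difficult to tell who won the election. *Social Choice and Welfare*, 6:157–165.

Brandt, F. (2009). Some remarks on Dodgson's voting rule. *Mathematical Logic Quarterly*, 55(4):460–463.

Caragiannis, I., Covey, J. A., Feldman, M., Homan, C. M., Kaklamanis, C., Karanikolas, N., Procaccia, A. D., and Rosenschein, J. S. (2012). On the approximability of Dodgson and Young elections. *Artificial Intelligence*, 187–188:31–51. Preliminary version in SODA 2009.

Dodgson, C. L. (1876). *A Method of Taking Votes on More than Two Issues*. Clarendon Press.

Fishburn, P. C. (1977). Condorcet social choice functions. *SIAM Journal on Applied Mathematics*, 33(3):469–489.

Hemaspaandra, E., Hemaspaandra, L. A., and Rothe, J. (1997). Exact analysis of Dodgson elections: Lewis Carroll's 1876 voting system is complete for parallel access to NP. *Journal of the ACM*, 44(6):806–825.

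Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Kondratev, A. Y. and Nesterov, A. S. (2020). Measuring majority power and veto power of voting rules. *Public Choice*, 183:187–210. Theorem numbers refer to arXiv:1811.06739, version of 3 June 2019.
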